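\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Net}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\RUAF}{\ensuremath{\mathtt{RUAF}}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1}: #2\par\noindent}

\title{A Sharp Threshold between Uniform and Sobolev Approximation\\ by Fixed-Size Neural Networks}
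\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when arbitrary-accuracy approximation by fixed-size neural networks passes from function values to derivatives. We first show that it does not always do so. We construct a strictly increasing $C^\infty$ sigmoid with which two neurons approximate every continuous function on an interval, while an explicit $C^\infty$ function cannot be approximated in any Sobolev norm of positive order by networks of any fixed size. No restriction is placed on the depth, the connections, or the weights. We then characterize the smooth activations for which fixed-size networks are dense in $C^m([0,1]^d)$ for every $d$. They are exactly those that approximate smooth univariate functions uniformly, at fixed size, with $C^m$-norms growing at most polynomially in the inverse error. Polynomial growth is the exact threshold, since the counterexample can be made to obey any superpolynomial bound.
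\end{abstract}

\section{Introduction}

Neural networks are widely used as trial functions for differential equations and variational problems, where the error is measured through derivatives. For networks that are allowed to grow, this places no extra demand on a smooth activation. The same condition, that the activation is not a polynomial, characterizes density in the uniform norm and in every $C^m$-norm \cite[Theorems 3.1 and 4.1]{Pin99}.

Certain activations, called \emph{super-expressive}, reach any uniform accuracy with a number of neurons that depends only on the dimension \cite{MP99,Yar21,SYZ22}. Li, Yang and Zhang \cite{LYZ26} recently obtained the first results of this kind in Sobolev norms. They stressed that such results cannot be derived by differentiating a fixed-size theorem about function values, and they bridged this \emph{Sobolev gap} with constructions tailored to particular activations.

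Their work raises a basic question. Is the gap a limitation of the known proofs, or can a smooth activation be super-expressive for values and not for derivatives? If it can, which activations have the stronger property? This paper answers both questions. The gap is real, even for a strictly increasing $C^\infty$ sigmoid and an arbitrarily small fractional derivative. It closes precisely when the derivatives of the approximating networks can be kept polynomial in the inverse of the uniform error.

\subsection{Comparison with existing results}

Table~\ref{tab} lists what is known at fixed size for the two kinds of norm.

\begin{table}[h]
\centering\small
\caption{Arbitrary accuracy with a fixed number of neurons}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Reference & Activations & Uniform norm & Sobolev norms\\
\midrule
Maiorov--Pinkus \cite{MP99} & an analytic sigmoid & yes & not treated\\
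Yarotsky \cite{Yar21} & $\{\sin,\arcsin\}$ & yes & not treated\\
Yarotsky \cite{Yar21} & all piecewise Pfaffian & no & not treated\\
Li--Yang--Zhang \cite{LYZ26} & \texttt{EUAF}, \texttt{DUAF}s & yes & yes\\
This paper, Theorem~\ref{thm:gap} & a $C^\infty$ sigmoid & yes & no, at every order $s>0$\\
This paper, Theorem~\ref{thm:crit} & all $C^\infty$ & assumed & in $C^m$ iff polynomially stable\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution and related work}

Maiorov and Pinkus \cite{MP99} obtained super-expressivity by storing a dense family of functions in the graph of the activation, and Guliyev and Ismailov \cite{GI16} showed that one neuron then suffices on an interval. We use the same storage idea. Elementary activations were given in \cite{Yar21,SYZ22}, and recent work studies explicit parameters, neuron counts and bit complexity \cite{FLWW26,CWW26}. These are all positive results for particular activations, as are those of \cite{LYZ26}.

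The known obstructions cannot separate the two norms. Those of Yarotsky \cite{Yar21,Yar23} concern function values, so they say nothing about an activation that is super-expressive. Counting Taylor coefficients, in the tradition of Ostrowski \cite{Ost20}, limits a given architecture only when the order of differentiation is large compared with its size. For nonsmooth activations a separation is easy: if $\sigma$ is piecewise linear with slopes $\pm1$, then the derivative of an $N$-neuron network takes at most $2^N$ values. Nothing similar holds for a smooth activation, whose networks can multiply and differentiate and can use these operations to cancel their own errors.

The first contribution is the separation for smooth activations, Theorem~\ref{thm:gap}. To our knowledge it is the first result showing that a smooth super-expressive activation can fail in a Sobolev norm at every size. The main tool is a gate elimination estimate, Proposition~\ref{prop:freeze}, which holds uniformly over all real weights. Its proof uses two ideas from other fields. One is that the derivatives of a generic function satisfy a Schanuel-type inequality, as in the work of Wilkie, Koiran and Le Gal \cite{Wil05,Koi03,LeG10}. The other is that a finite-dimensional analytic family is controlled by the ideal of its Taylor coefficients, as in Fran\c{c}oise and Yomdin \cite{FY97}.

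The second contribution is the criterion of Theorem~\ref{thm:crit}. It applies to every smooth activation and uses nothing about how the approximating networks are built. Its proof rests on the quadratic convergence of Newton's method. The two contributions meet in the exact threshold of Corollary~\ref{cor:sharp}.

\subsection{Organization of the paper}

Section~\ref{sec:main} constructs the activation and states the results. Section~\ref{sec:prelim} fixes the conventions and outlines the argument. Section~\ref{sec:alg} proves the gate elimination estimate. Sections~\ref{sec:gap} and~\ref{sec:crit} prove the separation and the criterion, and Section~\ref{sec:concl} closes with two open questions.

\section{Main results}\label{sec:main}

Let $\Net_\sigma(N,d)$ be the set of functions of $d$ variables computed by $\sigma$-activated networks with at most $N$ hidden neurons (see Section~\ref{sec:nn}). We call $\sigma$ \emph{super-expressive in $C^m$} if for every $d$ there is an $N$ such that $\Net_\sigma(N,d)$ is dense in $C^m([0,1]^d)$.

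\subsection{Construction of the activation}\label{sec:constr}

Fix a function $\omega:[1,\infty)\to[1,\infty)$ that is \emph{superpolynomial}, meaning that $\log\omega(t)/\log t\to\infty$. Put
\[
\lambda(\gamma):=\gamma^{h(\gamma)},\qquad h(\gamma)^2:=\max\Big\{1,\inf_{t\ge\max\{2,\sqrt\gamma\}}\frac{\log\omega(t)}{\log t}\Big\},\qquad \gamma\ge1 .
\]
Then $\lambda$ is nondecreasing and superpolynomial, $\lambda(\gamma)\ge\gamma$, and
\begin{equation}\label{eq:lambda}
\lambda(t^2)^m\le\omega(t)\qquad\text{for each $m$ and all sufficiently large $t$.}
\end{equation}

\noindent\textbf{The profile $B$.}
Let $e_1,e_2,\dots$ list the functions $\kappa^a\cos(2\pi by)$ and $\kappa^a\sin(2\pi(b+1)y)$ with $a,b\in\N_0$. Choose $r_j>0$ so small that $r_j|e_j|\le2^{-j}$ whenever $|\mathrm{Im}\,y|,|\kappa|\le j$, and $r_j(|e_j|+|\partial_ye_j|)\le2^{-j}/10$ on $\R\times[-1,1]$. For $\xi_j\in[-1,1]$ define
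\[
S:=1+\sum_j\xi_jr_je_j,\qquad
B(y,\kappa):=\begin{cases}S(y,\kappa),&\mathrm{Re}\,\kappa>-1/2,\\ 2^{-y}S(y,\kappa),&\mathrm{Re}\,\kappa<-1/2.\end{cases}
\]
We fix $(\xi_j)$ so that Lemma~\ref{lem:generic} holds; almost every choice will do. The function $S$ is entire, and
\begin{equation}\label{eq:period}
B(y+1,\kappa)=\vartheta B(y,\kappa),
\end{equation}
with $\vartheta=1$ in the first case and $\vartheta=1/2$ in the second. We call $y$ the \emph{phase} and $\kappa$ the \emph{tag}. All tags will lie in $\{-1\}\cup[0,1]$.

\medskip\noindent\textbf{The transition $\chi$ and the base sigmoid $\sigma_0$.}
The function $R(y):=B(y,-1)$ satisfies $R>0$ and $R'<0$, and each of its derivatives is $O(2^{-y})$. Set
\[
\varphi(u):=\begin{cases}0,&u\le0,\\ R(1/u)/R(1),&0<u\le1,\\ 1,&u>1,\end{cases}
\qquad \chi(u):=\varphi\big(1-\varphi(1-u)\big).
\]
Since $\varphi$ is flat at $0$, the function $\chi$ is flat at $0$ and at $1$. Thus $\chi$ is smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let
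\[
\sigma_0(t):=(1-\chi(t))\,\frac{R(-t)}{10}+\chi(t)\Big(1-\frac{R(t)}{10}\Big).
\]
Then $\sigma_0'>0$, because $R(t)+R(-t)<10$ on $[0,1]$. Also $\sigma_0(-\infty)=0$, $\sigma_0(+\infty)=1$, and $\sigma_0(t)+\sigma_0(-t)=1$ for $t\ge1$.

\medskip\noindent\textbf{The table $T$.}
For $n=1,2,\dots$ in turn, list all strings of length $n+1$ with entries in $\{n,\dots,3n\}$. Concatenate them into one sequence $\gamma_2,\gamma_3,\dots$, and note that $\gamma_k\to\infty$. Put $P_k:=0$ for $k\le1$, and
\begin{align*}
P_k(t)&:=a_k\big(\gamma_k+B(\lambda(\gamma_k)t,\,1/\gamma_k)\big),&&k\ge2,\\
T(t)&:=(1-\chi(t-k))P_k(t)+\chi(t-k)P_{k+1}(t),&&t\in[k,k+1],\ k\in\Z .
\end{align*}
So each stored number $\gamma$ carries a bounded ripple, whose frequency is superpolynomial in $\gamma$ and whose shape depends on $\gamma$. The contribution of $P_k$ to $T$ is a smooth function supported in $[k-1,k+1]$. We take $a_k>0$ constant along each string, and so small that this contribution has $C^k$-norm at most $\min\{2^{-k},\frac14\min_{[k-1,k+1]}\sigma_0'\}$.

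The \emph{Rippled Universal Activation Function} is
\[
\RUAF:=\sigma_0+T .
\]
It is $C^\infty$, has a positive first derivative and bounded derivatives of every order, and tends to $0$ and $1$ at $-\infty$ and $+\infty$.

\subsection{Uniform approximation without Sobolev approximation}

\begin{theorem}[The Sobolev gap]\label{thm:gap}
Let $\omega$ be superpolynomial and let $\sigma=\RUAF$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Net_\sigma(2,1)$ is dense in $C([0,1])$, and $\Net_\sigma(2(d+1)(2d+1),d)$ is dense in $C([0,1]^d)$.
\item If $f$ is Lipschitz on $[0,1]$ and $m\in\N$, then for every sufficiently small $\varepsilon>0$ some $\Phi\in\Net_\sigma(2,1)$ satisfies $\|\Phi-f\|_\infty\le\varepsilon$ and $\|\Phi\|_{C^m}\le\omega(1/\varepsilon)$.
\item Let $N_0\in\N$ and $0<s<1$. If a sequence in $\Net_\sigma(N_0,1)$ is bounded in $W^{s,1}(0,1)$ and converges to $f$ in $L^1(0,1)$, then $f$ coincides on a set of positive measure with a function that is real analytic on an interval.
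\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:gap} is given in Section~\ref{sec:gap}. Part (iii) excludes, for example, the $C^\infty$ function
\[
f_*(x):=\sum_{j\ge1}b_j^{-3j}\sin(b_jx),\qquad b_j:=2^{(j!)^2}.
\]

\begin{corollary}\label{cor:target}
Let $\sigma=\RUAF$ and $N_0\in\N$. If $\Phi_\nu\in\Net_\sigma(N_0,1)$ and $\Phi_\nu\to f_*$ in $L^1(0,1)$, then $\|\Phi_\nu\|_{W^{s,p}(0,1)}\to\infty$ for all $s>0$ and $1\le p\le\infty$. Moreover, for every $d$,
\[
\inf_{\Phi\in\Net_\sigma(N_0,d)}\|\Phi-f_*(x_1)\|_{W^{1,1}((0,1)^d)}>0 .
\]
\end{corollary}

\subsection{A criterion for Sobolev approximation}

\begin{theorem}[Polynomial stability]\label{thm:crit}
Let $\sigma\in C^\infty(\R)$ and $m\in\N$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sigma$ is super-expressive in $C^m$.
\item There are $N\in\N$ and $A\ge0$ such that, for every $f\in C^\infty([0,1])$, there exist positive numbers $\varepsilon_\nu\to0$ and networks $\Phi_\nu\in\Net_\sigma(N,1)$ with
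\[
\|\Phi_\nu-f\|_\infty\le\varepsilon_\nu,\qquad \|\Phi_\nu\|_{C^m}=O(\varepsilon_\nu^{-A}).
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:crit}. The implied constant in (b) may depend on $f$, and the derivatives of $\Phi_\nu$ need have no relation to those of $f$. Property (a) gives density in $W^{m,p}$ for $p<\infty$. It also gives approximation of $W^{m+1,\infty}$ targets in the $W^{m,\infty}$-norm, which is the formulation of \cite{LYZ26}.

For an arbitrary $\omega:[1,\infty)\to[1,\infty)$, call $\sigma$ \emph{$(m,\omega)$-stable} if there is an $N$ with the following property. For each $f\in C^\infty([0,1])$ and all small $\varepsilon$, some $\Phi\in\Net_\sigma(N,1)$ has $\|\Phi-f\|_\infty\le\varepsilon$ and $\|\Phi\|_{C^m}\le C_f\,\omega(1/\varepsilon)$.

\begin{corollary}[Exact threshold]\label{cor:sharp}
Let $m\in\N$. Every $(m,\omega)$-stable $C^\infty$ activation is super-expressive in $C^m$ if and only if
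\[
\liminf_{t\to\infty}\frac{\log\omega(t)}{\log t}<\infty .
\]
\end{corollary}

Indeed, if the lower limit is finite, stability implies (b) along a suitable sequence $\varepsilon_\nu$. Otherwise $\RUAF$ is a counterexample, by Theorem~\ref{thm:gap}(ii) and Corollary~\ref{cor:target}.

\section{Preliminaries and proof roadmap}\label{sec:prelim}

\subsection{Basic notations}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The Lebesgue measure of $E$ is $|E|$, and $t_+=\max\{t,0\}$. The index $\nu$ always runs along a sequence, and subsequences are not relabeled. For $0<s<1$ and an interval $I$,
\[
[\Phi]_{s,I}:=\int_I\int_I\frac{|\Phi(x)-\Phi(x')|}{|x-x'|^{1+s}}\,dx\,dx',\qquad \|\Phi\|_{W^{s,1}(I)}:=\|\Phi\|_{L^1(I)}+[\Phi]_{s,I}.
\]
On $(0,1)$, the space $W^{s',p}$ embeds continuously in $W^{s,1}$ whenever $s'>s$ and $1\le p\le\infty$.

\subsection{Neural networks}\label{sec:nn}

A network with $N$ hidden neurons computes $h_1,\dots,h_N$ in turn, where $h_i$ is $\sigma$ applied to an arbitrary affine function of $(x,h_1,\dots,h_{i-1})$. Its output is an affine function of $(x,h_1,\dots,h_N)$. This includes all layered networks. Conversely, for smooth nonconstant $\sigma$ the identity is a $C^m_{\rm loc}$-limit of difference quotients of $\sigma$. Each such network is therefore a $C^m_{\rm loc}$-limit of layered networks of width $N+d$ and depth $N$, and fixed size has the same meaning in both conventions.

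\subsection{Two results from analytic geometry}

\noindent\textbf{Principalization} (Hironaka; see \cite[Theorem 1.10]{BM97}).
Let $g_1,\dots,g_l$ be holomorphic near $0\in\CC^q$ and not all identically zero. There are a neighborhood $U$ of $0$, a complex manifold $U'$, and a proper surjective holomorphic map $\pi:U'\to U$ with the following property. At each point of $U'$, the ideal generated by the $g_j\circ\pi$ is generated by one monomial in suitable local coordinates.

\medskip\noindent\textbf{Tameness of $\R_{\rm an}$} (van den Dries \cite{vdD86}).
Call a set \emph{definable} if it is first-order definable in the ordered real field with restrictions of analytic functions to compact boxes. In a definable family of subsets of $\R$, the number of connected components is uniformly bounded. A definable function $[1,\infty)\to\R$ grows at most polynomially at infinity.

\subsection{Proof ideas and roadmap}

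A network can read a stored number $\gamma$ only through the sum $\gamma+B(y,1/\gamma)$. Take an interval on which the fastest phase $y$ in the network moves by about one period. A Sobolev bound forces the output to be almost constant on most such intervals. Since $B$ is generic, this is possible only if the output hardly depends on some group of moving ripples. We may then replace those ripples by the constant $-\gamma$, which erases the stored number together with its ripple.

The replacement enlarges the error by a power of $\gamma$, whatever the weights are (Proposition~\ref{prop:freeze}). This loss is affordable unless the network crosses the ripple very slowly, and that can happen for only boundedly many table entries (Lemma~\ref{lem:slow}). After finitely many replacements no fast phase is left. The remaining functions have only analytic limits.

For Theorem~\ref{thm:crit}, a fixed number of Newton steps turns an error $\varepsilon$ into $\varepsilon^r$ for any prescribed $r$. This defeats every polynomial loss in the derivatives.

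\section{Algebraic and analytic properties of \texorpdfstring{$\RUAF$}{RUAF}}\label{sec:alg}

This section concerns only the profile $B$. The first lemma says in what sense it is generic. Let $J_r:=\binom{r+2}{2}$ be the number of $\alpha\in\N_0^2$ with $|\alpha|\le r$.

\begin{lemma}[Transcendence]\label{lem:generic}
Let the $\xi_j$ be independent and uniform on $[-1,1]$. Almost surely the following holds for all $P$ and $r$. If $(y_l,\kappa_l)$, $1\le l\le P$, are real points with $\kappa_l\ne-1/2$ that are distinct in $(\R/\Z)\times\R$, then the numbers
\[
y_l,\quad\kappa_l,\quad\partial^\alpha B(y_l,\kappa_l)\qquad(l\le P,\ |\alpha|\le r)
\]
generate a field of transcendence degree at least $PJ_r$ over $\Q$.
\end{lemma}

\begin{proof}
If the degree is smaller, this tuple lies in an algebraic set $Z$ defined over $\Q$ with $\dim Z<PJ_r$. There are countably many triples $(P,r,Z)$, so fix one.

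Polynomials of degree at most $P(r+1)$ in $(\cos2\pi y,\sin2\pi y,\kappa)$ interpolate arbitrary $r$-jets at any $P$ distinct points of the cylinder. Choose $q$ so that they lie in the span of $e_1,\dots,e_q$, and fix $\xi_j$ for $j>q$. Multiplication by $2^{-y}$ acts invertibly on jets. Hence the map from (points, $\xi_1,\dots,\xi_q$) to (points, jets of $B$) is a submersion. The preimage of $Z$ is a finite union of manifolds of dimension at most $q-PJ_r+\dim Z<q$. Its projection to $\R^q$ is a null set, and Fubini's theorem finishes the proof.
\end{proof}

We shall see in Section~\ref{sec:charts} that a $\RUAF$ network is locally of the following form.

\begin{definition}
A \emph{local circuit} with $N$ gates is given by
\[
z_i=Q_i(x,v_1,\dots,v_{i-1}),\quad y_i=\frac{z_i}{1-p_iz_i},\quad v_i=B(y_i,\kappa_i),\qquad F=Q(x,v_1,\dots,v_N).
\]
Here $p_i\in[0,1]$, $\kappa_i\in\{-1\}\cup[0,1]$, and $Q_i,Q$ are arbitrary real polynomials of degree at most two. For $0\le\varrho\le1/2$, the circuit \emph{has slack $\varrho$} at $x$ if all $y_i(x)$ are defined and lie in $[-\varrho,1+\varrho]$.
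\end{definition}

Since $z_i=y_i/(1+p_iy_i)$, the slack condition says that each $z_i$ lies in a certain compact interval. The coefficients of $Q_i$ and $Q$ are unbounded, and the next lemma deals with this.

Let $\cE$ be a complex Banach algebra of bounded functions and let $\cP$ be a subalgebra containing the constants, not necessarily closed. Call a sequence $f_\nu\in\cE$ \emph{$\cP$-regular} if $f_\nu=\mathbf f(\zeta_\nu)$ for large $\nu$, where $\zeta_\nu\to0$ in some $\CC^q$ and $\mathbf f$ is an $\cE$-valued holomorphic germ at $0$ whose Taylor coefficients all lie in $\cP$. Such a sequence converges to an element of $\cP$. Convergent scalar sequences are $\cP$-regular. So are sums and products of $\cP$-regular sequences, as one sees by taking products of the parameter spaces.

\begin{lemma}[Leading terms]\label{lem:lead}
Let $f^1_\nu,\dots,f^l_\nu$ be $\cP$-regular and let $w_{j,\nu}\in\CC$ be arbitrary. Along a subsequence,
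$\sum_jw_{j,\nu}f^j_\nu=\mu_\nu H_\nu$, where $\mu_\nu\in\CC$ and $H_\nu$ is $\cP$-regular with a nonzero limit.
\end{lemma}

\begin{proof}
After dividing by a large scalar we may assume $w_{j,\nu}\to0$. The sum is then a $\cP$-regular sequence $\mathbf f(\zeta_\nu)$. If $\mathbf f\equiv0$, take $\mu_\nu=0$ and $H_\nu=1$.

Otherwise consider the ideal of scalar germs generated by $\ell\circ\mathbf f$, $\ell\in\cE^*$. Finitely many of these germs generate it, and we principalize them. Lift $\zeta_\nu$ to $\zeta_\nu'\in U'$. By properness a subsequence converges to a point above $0$, which we take as the origin of the local coordinates. Let $g$ be the monomial generator there.

Every $\ell\circ\mathbf f\circ\pi$ is divisible by $g$. So the Taylor coefficients of $\mathbf f\circ\pi$ vanish at all monomials not divisible by $g$, and $\mathbf f\circ\pi=g\mathbf H$ with $\mathbf H$ holomorphic. The germs $\ell\circ\mathbf H$ generate the unit ideal, so $\mathbf H(0)\ne0$. Each Taylor coefficient of $\mathbf H$ is a finite linear combination of those of $\mathbf f$. Take $\mu_\nu=g(\zeta'_\nu)$ and $H_\nu=\mathbf H(\zeta'_\nu)$.
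\end{proof}

We first apply this with $\cE$ the bounded holomorphic functions on a connected complex neighborhood $\Omega$ of $[0,1]$, which may be shrunk finitely many times. For a field $\cK\supset\CC$ of meromorphic functions, \emph{$\cK$-regular} means $(\cK\cap\cE)$-regular.

\begin{lemma}[Limits of local circuits]\label{lem:limit}
Consider a sequence of local circuits with $N$ gates and slack $1/4$ on $[0,1]$. Along a subsequence, $p_{i,\nu}\to p_i$, $\kappa_{i,\nu}\to\kappa_i$, and $y_{i,\nu}$ converges uniformly to a real-analytic function $y_i$. With
\[
\cK_0:=\CC(x),\qquad\cK_i:=\cK_{i-1}\big(\partial^\alpha B(y_i,\kappa_i):\alpha\in\N_0^2\big),
\]
the sequence $y_{i,\nu}$ is $\cK_{i-1}$-regular and $v_{i,\nu}$ is $\cK_i$-regular. Moreover $F_\nu=\mu_\nu H_\nu$, where $H_\nu$ converges uniformly to a nonzero analytic function. In particular, if the $F_\nu$ are uniformly bounded, a subsequence converges uniformly to a real-analytic function.
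\end{lemma}

\begin{proof}
We use induction on $i$. Lemma~\ref{lem:lead} gives $z_{i,\nu}=\mu_\nu H_\nu$, where $H_\nu$ is $\cK_{i-1}$-regular and its limit does not vanish identically on $[0,1]$. Since $z_{i,\nu}$ is bounded on $[0,1]$, the scalars $\mu_\nu$ are bounded, and we may assume that they converge. Thus $z_{i,\nu}$ is $\cK_{i-1}$-regular.

On $[0,1]$ we have $1-p_{i,\nu}z_{i,\nu}=(1+p_{i,\nu}y_{i,\nu})^{-1}\ge4/9$. After shrinking $\Omega$, the sequence $y_{i,\nu}$ is therefore $\cK_{i-1}$-regular. Taylor expansion of $B$ at $(y_i(x),\kappa_i)$ shows that $v_{i,\nu}$ is $\cK_i$-regular. One more application of Lemma~\ref{lem:lead} treats $F_\nu$.
\end{proof}

In the setting of Lemma~\ref{lem:limit}, call two gates $i,j$ \emph{aligned} if $\kappa_i=\kappa_j$ and $y_i-y_j$ is a constant integer. Call gate $i$ \emph{fresh} if $y_i$ is nonconstant and $i$ is aligned with no earlier gate. If $i$ is not fresh, then either $y_i$ is constant or $i$ is aligned with an earlier fresh gate. In both cases $\cK_i=\cK_{i-1}$, using \eqref{eq:period} in the second. Since $y_i\in\cK_{i-1}$, every $\cK_i$ is closed under differentiation.

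\begin{lemma}[Independence]\label{lem:indep}
If gate $i$ is fresh, the functions $Y_\alpha:=\partial^\alpha B(y_i,\kappa_i)$, $\alpha\in\N_0^2$, are algebraically independent over $\cK_{i-1}$.
\end{lemma}

\begin{proof}
Order $\N_0^2$ by total degree and then lexicographically, and put $\alpha^+:=\alpha+(1,0)$. If the claim fails, some $Y_\alpha$ is algebraic over $\cK_{i-1}(Y_\beta:\beta<\alpha)$. We have $Y_\beta'=y_i'Y_{\beta^+}$ with $0\ne y_i'\in\cK_{i-1}$. Differentiating the minimal equation of $Y_\alpha$ therefore gives a second relation,
\[
Y_{\alpha^+}\in\cK_{i-1}(Y_\beta:\beta<\alpha^+).
\]

Let $\mathcal F$ be the set of fresh gates $j\le i$, and let $b$ be its cardinality. Write the two relations, and the functions $y_j$ for $j\in\mathcal F$, in terms of $x$ and the functions $\partial^\beta B(y_j,\kappa_j)$, $j\in\mathcal F$. This involves only orders $|\beta|\le r$, for some $r\ge|\alpha^+|$, and finitely many constants. These constants and the tags generate a field $\mathcal C$ of finite transcendence degree $q$ over $\Q$.

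Outside a finite subset of $[0,1]$, the denominators and leading coefficients involved do not vanish. At such a point $x$, the numbers $x$, $y_j(x)$ and $\partial^\beta B(y_j(x),\kappa_j)$, for $j\in\mathcal F$ and $|\beta|\le r$, have transcendence degree at most $1+bJ_r-2$ over $\mathcal C$.

The $y_j$, $j\in\mathcal F$, are nonconstant analytic functions, and no two of these gates are aligned. By avoiding finitely many points at each choice, we find $q+1$ such points $x_l$ for which all the pairs $(y_j(x_l),\kappa_j)$ are distinct in $(\R/\Z)\times\R$. These $(q+1)b$ pairs and their jets have transcendence degree at most
\[
q+(q+1)(bJ_r-1)<(q+1)bJ_r
\]
over $\Q$. This contradicts Lemma~\ref{lem:generic}.
\end{proof}

We can now prove the main estimate. To \emph{freeze} a gate is to replace its value by a constant and recompute all later gates.

\begin{proposition}[Gate elimination]\label{prop:freeze}
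For every $N$ there is $D\ge1$ such that the following holds for all real $n\ge4$. Let a local circuit with at most $N$ gates have slack $1/4$ on a nondegenerate compact interval $I$. Suppose that $|F|\le\varepsilon$ on a subset of $I$ of measure at least $|I|/n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $|F|\le n^D\varepsilon$ on $I$.
\item Suppose that some phase has oscillation at least $1/n$ on $I$. Let $w_i\in[-n,n]$ satisfy
\begin{equation}\label{eq:w}
w_i=0\ \text{ if }\kappa_i=-1,\qquad w_i=w_j\ \text{ if }|\kappa_i-\kappa_j|<1/n .
\end{equation}
Then there is a nonempty set $M$ of gates such that freezing $v_i=w_i$ for $i\in M$ changes each remaining phase by at most $1/n$ on $I$, and the new output satisfies $|\widetilde F|\le n^D\varepsilon$ on $I$.
\end{enumerate}
\end{proposition}

\begin{proof}
We rescale to $I=[0,1]$ and proceed in four steps.

\step1{Reduction to a fixed $n$.}
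The sets $\{|F|\le\varepsilon\}$ form a definable family, so they have at most $D_0=D_0(N)$ components. After replacing $n$ by $D_0n$, we may assume that $|F|\le\varepsilon$ on an interval $J$ of length $1/n$.

Let $C(n)\in[0,\infty]$ be the infimum of the constants that can replace $n^D$ in this version of the statement. It is nondecreasing in $n$. The statement is first-order and involves $B$ only at phases in $[-1/2,3/2]$. Hence, if $C(n)$ is always finite, it is a definable function, and $C(n)<n^D$ for some $D$ and all $n\ge4$.

It remains to fix $n$ and to show that every sequence of data satisfying the hypotheses has a subsequence along which the conclusions hold with one constant. We may assume that the number of gates is constant, and we apply Lemma~\ref{lem:limit}. If $H_\nu$ converges uniformly to a nonzero analytic function, then
\begin{equation}\label{eq:remez}
\sup_J|H_\nu|\ge c>0\qquad\text{for all large $\nu$ and all intervals $J\subset[0,1]$ of length $1/n$.}
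\end{equation}
Together with $F_\nu=\mu_\nu H_\nu$, this proves (i).

\step2{A circuit with a free profile.}
In (ii) some limit phase is nonconstant, so a fresh gate exists. Let $k$ be the \emph{last} fresh gate and let $M$ be the set of gates aligned with it. Then $k=\min M$, and $y_i=y_k+\ell_i$ with $\ell_i\in\Z$ for $i\in M$.

Consider the Banach space of power series $X(\eta)=\sum_\alpha X_\alpha\eta^\alpha$ in $\eta=(\eta_1,\eta_2)$, with norm $\sum_\alpha|X_\alpha|4^{-|\alpha|}$. Modify the $\nu$-th circuit by setting
\begin{equation}\label{eq:free}
\widehat v_{i,\nu}=\vartheta^{\ell_i}X\big(\widehat y_{i,\nu}-y_{k,\nu}-\ell_i,\ \kappa_{i,\nu}-\kappa_{k,\nu}\big),\qquad i\in M,
\end{equation}
and keeping all its other equations. Here $\vartheta$ is the factor in \eqref{eq:period} for the tag $\kappa_k$, and hats denote the resulting functions of $(x,X)$. For $x\in[0,1]$ put
\[
X^\nu(x):=B\big(y_{k,\nu}(x)+\eta_1,\ \kappa_{k,\nu}+\eta_2\big).
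\]
These series converge in norm, uniformly in $x$, to $X^\infty(x):=B(y_k(x)+\eta_1,\kappa_k+\eta_2)$. Let $\mathcal B$ be a ball about the origin containing all of them and all constants in $[-n,n]$.

Now let $\cE$ be the algebra of bounded functions on $\Omega\times\mathcal B$. Let $\cP$ consist of the polynomials in finitely many $X_\alpha$ whose coefficients lie in $\cK_{k-1}$ and are bounded and holomorphic on $\Omega$. By Lemma~\ref{lem:indep},
\begin{equation}\label{eq:inj}
0\ne H\in\cP\quad\Longrightarrow\quad x\mapsto H(x,X^\infty(x))\text{ is a nonzero analytic function.}
\end{equation}

\step3{The phases hardly depend on $X$.}
We claim that, along a subsequence, the following hold for every $i$:
\begin{itemize}
\item $\widehat y_{i,\nu}$ and $\widehat v_{i,\nu}$ are defined and $\cP$-regular;
\item $\widehat y_{i,\nu}$ converges to $y_i(x)$, which does not depend on $X$;
\item substituting $X=X^\nu(x)$ recovers $y_{i,\nu}(x)$ and $v_{i,\nu}(x)$.
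\end{itemize}
For $i\le k$ this follows from Lemma~\ref{lem:limit} and $\widehat v_{k,\nu}=X_0$.

Let $i>k$. Lemma~\ref{lem:lead} gives $\widehat z_{i,\nu}=\mu_\nu H_\nu$ with a nonzero limit $H\in\cP$. Substituting $X=X^\nu(x)$ yields the bounded sequence $z_{i,\nu}$, so $\mu_\nu$ is bounded by \eqref{eq:inj}. Thus $\widehat z_{i,\nu}$ is $\cP$-regular along a subsequence. Its limit $Z\in\cP$ satisfies
\[
Z(x,X^\infty(x))=\frac{y_i(x)}{1+p_iy_i(x)} .
\]
Gate $i$ is not fresh, so $y_i$ is constant or differs by an integer from some $y_j$ with $j\le k$. Hence the right-hand side lies in $\cK_{k-1}$, and \eqref{eq:inj} shows that $Z$ equals it for every $X$. It follows that $\widehat y_{i,\nu}$ is $\cP$-regular with limit $y_i$.

If $i\in M$, both arguments of $X$ in \eqref{eq:free} are $\cP$-regular with limit zero. Since $|X_\alpha|\le C4^{|\alpha|}$ on $\mathcal B$, the series converges for large $\nu$ and defines a holomorphic germ. Each Taylor coefficient of this germ involves finitely many $X_\alpha$, so $\widehat v_{i,\nu}$ is $\cP$-regular. The substitution $X=X^\nu(x)$ recovers $v_{i,\nu}(x)$ by \eqref{eq:period}.

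If $i\notin M$, then $y_i$ is constant or $i$ is aligned with a fresh gate $j<k$. All $\partial^\alpha B(y_i,\kappa_i)$ then lie in $\cK_{k-1}$, and $\widehat v_{i,\nu}=B(\widehat y_{i,\nu},\kappa_{i,\nu})$ is $\cP$-regular by Taylor expansion. This proves the claim.

\step4{Substituting a constant profile.}
By Lemma~\ref{lem:lead}, $\widehat F_\nu=\mu_\nu H_\nu$ with a nonzero limit $H\in\cP$. Substituting $X=X^\nu(x)$ and using \eqref{eq:inj} and \eqref{eq:remez}, we get $c|\mu_\nu|\le\varepsilon_\nu$. Hence $|\widehat F_\nu|\le C\varepsilon_\nu$ on all of $[0,1]\times\mathcal B$.

Take $X$ to be the constant $w_{k,\nu}$. The tags of the gates in $M$ have a common limit, so \eqref{eq:w} gives $\vartheta^{\ell_i}w_{k,\nu}=w_{i,\nu}$ for $i\in M$ and large $\nu$. The modified circuit is then exactly the frozen circuit. Its phases and the original phases have the same uniform limits by Step 3, so they differ by at most $1/n$ for large $\nu$.
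\end{proof}

\section{Proof of Theorem~\ref{thm:gap} and Corollary~\ref{cor:target}}\label{sec:gap}

Throughout this section $\sigma=\RUAF$. Parts (i) and (ii) follow directly from the construction. For part (iii) we cover a network by local circuits, bound the number of table entries that it crosses slowly, and then freeze gates repeatedly.

\subsection{Uniform approximation}

For $t\ge1$ we have $\sigma(t)+\sigma(-t)-1=T(t)$. Let $f\in C([0,1])$. By scaling we may assume $\|f\|_\infty\le1$. For each $n$, one of the listed strings is $\gamma_{k+j}=\lfloor n(2+f(j/n))\rfloor$, $0\le j\le n$. Put
\[
\Phi(x):=\frac{T(k+nx)}{na_k}-2\in\Net_\sigma(2,1).
\]
Since $|B|\le1.1$ on $\R\times[0,1]$, and each derivative of $B$ is bounded there,
\[
\|\Phi-f\|_\infty\le\sup_{|x-x'|\le1/n}|f(x)-f(x')|+\frac3n,\qquad\|\Phi\|_{C^m}\le C_m\big(n\lambda(3n)\big)^m .
\]
This proves (i) for $d=1$. By Kolmogorov's theorem \cite{Kol57}, every $f\in C([0,1]^d)$ equals $\sum_{q=0}^{2d}g_q(\sum_{p=1}^dh_{q,p}(x_p))$ with continuous univariate functions. Spending two neurons on each of these $(d+1)(2d+1)$ functions proves (i).

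If $f$ is Lipschitz, accuracy $\varepsilon$ is reached with $n=O(1/\varepsilon)$. For small $\varepsilon$ we have $3n\le\varepsilon^{-2}$, and \eqref{eq:lambda} gives $\|\Phi\|_{C^m}\le\lambda(\varepsilon^{-2})^{2m+1}\le\omega(1/\varepsilon)$. This proves (ii).

\subsection{Charts and branches}\label{sec:charts}

The value $\sigma(t)$ is a quadratic polynomial in the eight quantities
\begin{gather*}
u=\varphi(1-t),\quad\varphi(1-u),\quad u'=\varphi(\lfloor t\rfloor+1-t),\quad\varphi(1-u'),\\
R(t),\quad R(-t),\quad P_{\lfloor t\rfloor}(t),\quad P_{\lfloor t\rfloor+1}(t).
\end{gather*}
So a network in $\Net_\sigma(N_0,1)$ is a circuit with $N:=8N_0$ gates $u_i=g_i(t_i)$. Each $t_i$ is a polynomial of degree at most two in $(x,u_1,\dots,u_{i-1})$, and the output is such a polynomial in $(x,u_1,\dots,u_N)$. Each $g_i$ is one of the five functions in the table below.

A \emph{chart} consists of an affine function $z(t)$, a number $p\in[0,1]$, a \emph{label} $\gamma\in\N_0$, and an amplitude $a$. Its phase is $y=z/(1-pz)$. Its tag is $\kappa=1/\gamma$ if $\gamma\ge1$ and $\kappa=-1$ if $\gamma=0$. Its value is $a(\gamma+B(y,\kappa))$. We use the following charts.
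\begin{center}\small
\begin{tabular}{llllll}
\toprule
$g(t)$ & $z(t)$ & $p$ & $\gamma$ & $a$ & range\\
\midrule
$R(t)$ & $t-j$ & $0$ & $0$ & $2^{-j}$ & $j\in\Z$\\
$\varphi(t)$ & $j-j^2t$ & $1/j$ & $0$ & $2^{-j}/R(1)$ & $j\in\N$\\
$\varphi(\lfloor t\rfloor+1-t)$ & $j-j^2(k+1-t)$ & $1/j$ & $0$ & $2^{-j}/R(1)$ & $j\in\N$, $k\in\Z$\\
$P_{\lfloor t\rfloor}(t)$, $P_{\lfloor t\rfloor+1}(t)$ & $\lambda(\gamma_k)t-j$ & $0$ & $\gamma_k$ & $a_k$ & $k\ge2$, $j$ as below\\
\bottomrule
\end{tabular}
\end{center}
In the second row, $y=1/t-j$. In the last row, $j$ runs over the integers for which $y(t)\in[0,1]$ for some $t\in[k-1,k+1]$, and we call $k$ the \emph{index} of the chart. The following properties are immediate.
\begin{enumerate}[label=(C\arabic*)]
\item For each $t$, either $g(t)\in\{0,1\}$, or $g(t)$ is the value of a chart with $y(t)\in[0,1]$.
\item For each $t$, at most $18$ charts of $g$ have $y(t)\in[-1/2,3/2]$.
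\item For a chart of index $k$, the condition $y(t)\in[-1/2,3/2]$ confines $t$ to an interval of length $2/\lambda(\gamma_k)$ inside $(k-3,k+3)$.
\end{enumerate}

A \emph{branch} of the network replaces each $g_i$ either by the value of one of its charts, in which case the gate is \emph{live}, or by a constant. We also consider branches of the first $i$ gates only. A branch is a local circuit in its live gates, so its slack is defined.

The set of $x\in[0,1]$ at which a branch has slack $\varrho$ is closed. We call its connected components the \emph{$\varrho$-windows} of the branch. Let $D$ be the exponent of Proposition~\ref{prop:freeze}, and put
\[
\Delta:=\frac1{4(N+1)(2N+1)},\qquad\varrho_i:=(N+1-i)(2N+1)\Delta,\qquad\Lambda:=\frac{6DN}{s}.
\]
Thus $1/4=\varrho_0>\varrho_1>\dots>\varrho_N=(2N+1)\Delta$.

\begin{lemma}[One freezing step]\label{lem:step}
Let a branch have slack $\varrho\le1/4-\Delta$ at $x_0$. Let $I$ be its $(\varrho+\Delta)$-window containing $x_0$, and suppose $I\ne[0,1]$. Let $\Gamma\ge1$ and $n\ge\max\{2\Gamma^2,1/\Delta\}$. Let $F$ be a polynomial of degree at most two in $x$ and the gate values, with $|F|\le\varepsilon$ on a subset of $I$ of measure at least $|I|/n$.

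Then one can freeze a nonempty set of live gates so that, on $I$, each remaining phase changes by at most $\Delta$ and the new value of $F$ is bounded by $n^D\varepsilon$. A newly frozen gate takes the value $0$ if its label is at most $\Gamma$. Otherwise it takes the value $a_k\gamma_k$, where $k$ is its index.
\end{lemma}

\begin{proof}
Since $I$ is maximal and $I\ne[0,1]$, some phase equals $-\varrho-\Delta$ or $1+\varrho+\Delta$ at an endpoint of $I$. This phase has oscillation at least $\Delta$ on $I$. For a gate of label $\gamma$, put $w=-\gamma$ if $\gamma\le\Gamma$, and $w=0$ otherwise. If $1\le\gamma\le\Gamma$, the tag $1/\gamma$ is at distance at least $1/(2\Gamma^2)$ from the tag of every other label. So \eqref{eq:w} holds, and Proposition~\ref{prop:freeze}(ii) applies.
\end{proof}

\subsection{Few table entries are crossed slowly}

Freezing a gate of large label leaves its stored number in the circuit. We show that only boundedly many numbers can survive in this way.

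Fix a network, and define sets $V_1,\dots,V_N\subset\R$ in turn. Call a branch \emph{admissible} if each of its constant gates $j$ has its value in $V_j$. Call an index $k$ \emph{slow at gate $i$} if some admissible branch of the first $i-1$ gates, extended by a chart of index $k$ at gate $i$, has slack $\varrho_i$ on a subinterval of $[0,1]$ of length $\gamma_k^{-\Lambda}$. Then set
\[
V_i:=\{0,1\}\cup\{a_k\gamma_k:\ k\text{ is slow at gate }i\}.
\]

\begin{lemma}\label{lem:slow}
The cardinalities $\#V_i$ are bounded independently of the weights. Consequently there is $K=K(N,s,\sigma)$ such that at most $K$ admissible branches have slack $1/4$ at any given point.
\end{lemma}

\begin{proof}
Suppose that $\#V_j$ is bounded for $j<i$. By (C2), at most $K_i:=\prod_{j<i}(18+\#V_j)$ admissible branches of the first $i-1$ gates have slack $1/4$ at a given point.

Let $k$ be slow at gate $i$, with witnessing interval $J$. Put $\Gamma:=\gamma_k$ and $n:=2\gamma_k^\Lambda$. Since $\gamma_k\to\infty$ and $\lambda$ is superpolynomial, we have
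\[
n\ge\max\{2\Gamma^2,1/\Delta\},\qquad 2n^{DN}/\lambda(\gamma_k)\le1,
\]
apart from finitely many $k$ that do not depend on the weights. We discard those. By (C3) there is $\tau\in(k-3,k+3)$ such that $F:=t_i-\tau$ satisfies $|F|\le2/\lambda(\gamma_k)$ on $J$.

We apply Lemma~\ref{lem:step} repeatedly to the branch of the first $i-1$ gates. After $r$ steps we have an admissible branch with slack $\varrho_i+r\Delta$ on $J$, and $|F|\le2n^{Dr}/\lambda(\gamma_k)$ on $J$. If its $(\varrho_i+(r+1)\Delta)$-window containing $J$ is not $[0,1]$, we take another step. This is allowed because $|J|\ge1/n$.

Each step preserves admissibility. Indeed, suppose it freezes a gate $j<i$ of index $k'$ with $\gamma_{k'}>\Gamma$. Before the step, the branch had slack at most $\varrho_i+N\Delta\le\varrho_j$ on $J$, and $|J|>\gamma_{k'}^{-\Lambda}$. So $k'$ is slow at gate $j$.

The process stops after at most $N-1$ steps, at an admissible branch with slack $1/4$ on $[0,1]$. Proposition~\ref{prop:freeze}(i) then gives $|F(0)|\le2n^{DN}/\lambda(\gamma_k)\le1$. Hence $|k-t_i(0)|<4$, where $t_i(0)$ is computed in one of at most $K_i$ branches. This leaves at most $8K_i$ values of $k$, which completes the induction. We take for $K$ a bound on $K_{N+1}$.
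\end{proof}

\subsection{Limits of Sobolev-bounded networks}

\begin{proof}[Proof of Theorem~\ref{thm:gap}\textup{(iii)}]
Let $\Phi_\nu\in\Net_\sigma(N_0,1)$ satisfy $\Phi_\nu\to f$ in $L^1$ and $[\Phi_\nu]_{s,(0,1)}\le W$, where $W>0$. Constants below do not depend on $\nu$. For $0\le r\le N$ put $\beta_r:=s-3Dr/\Lambda\in[s/2,s]$.

\step1{The induction hypothesis.}
Consider the following statement.
\begin{quote}
$(\mathrm H_r)$ Along a subsequence there are $c>0$, $\varepsilon_\nu\to0$, and sets $E_\nu\subset[0,1]$ with $|E_\nu|\ge c$, such that to each $x\in E_\nu$ one can measurably assign an admissible branch of $\Phi_\nu$ with the following properties. It has at most $N-r$ live gates and slack $2r\Delta$ at $x$. Its output $F$ and its $(2r+1)\Delta$-window $I\ni x$ satisfy
\[
|F(x)-\Phi_\nu(x)|\le\min\{\varepsilon_\nu,|I|^{\beta_r}\}.
\]
\end{quote}
By (C1), $(\mathrm H_0)$ holds with $E_\nu=[0,1]$ and zero error. There are countably many admissible branches, so measurability causes no difficulty.

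Assume $(\mathrm H_r)$. Partition $E_\nu$ according to the pair (branch, window). Write $E$ for a typical part, and $I$ and $F$ for its window and output. By Lemma~\ref{lem:slow}, each point of $[0,1]$ lies in the windows of at most $K$ parts. Summing over the parts gives $\sum|I|\le K$ and $\sum[\Phi_\nu]_{s,I}\le KW$. Call a part \emph{good} if
\begin{equation}\label{eq:good}
|E|\ge\frac{c}{4K}|I|,\qquad[\Phi_\nu]_{s,I}\le\frac{4KW}{c}|I| .
\end{equation}
The parts violating either one of these conditions have total measure at most $c/4$. So the good parts have total measure at least $c/2$. Let $\delta_\nu$ be the supremum of the lengths of their windows.

\step2{If $\delta_\nu\not\to0$, the conclusion holds.}
Along a subsequence choose good parts whose windows $I_\nu$ converge to a nondegenerate interval $I$. Their measures are bounded below by \eqref{eq:good}. Since $\Phi_\nu\to f$ in $L^1$, these parts have subsets of measure at least some $c'>0$ on which $f$ is uniformly bounded and $F_\nu-f\to0$ uniformly.

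By Proposition~\ref{prop:freeze}(i), the outputs $F_\nu$ are uniformly bounded on $I_\nu$. Rescale $I_\nu$ to $[0,1]$ and apply Lemma~\ref{lem:limit}. A subsequence of $F_\nu$ converges, locally uniformly in the interior of $I$, to a real-analytic function $g$. For every $\varepsilon>0$ the set $\{|f-g|\le\varepsilon\}$ then has measure at least $c'/2$. Hence $f=g$ on a set of positive measure.

\step3{If $\delta_\nu\to0$, then $r<N$ and $(\mathrm H_{r+1})$ holds.}
A branch without live gates has the window $[0,1]$, so $r<N$. Take a good part. By \eqref{eq:good},
\[
\int_I\int_I|\Phi_\nu(x)-\Phi_\nu(x')|\,dx\,dx'\le|I|^{1+s}[\Phi_\nu]_{s,I}\le C|I|^{2+s}.
\]
So $\int_I|\Phi_\nu-\tau|\le C|I|^{1+s}$ for some constant $\tau$. By Chebyshev's inequality and \eqref{eq:good}, there is $E'\subset E$ with $|E'|\ge|E|/2$ on which
\[
|\Phi_\nu-\tau|\le C|I|^s,\qquad\text{and hence}\qquad|F-\tau|\le C|I|^{\beta_r}.
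\]

Apply Lemma~\ref{lem:step} to $F-\tau$ with $\Gamma:=|I|^{-1/\Lambda}$ and $n:=2\Gamma^2$. For large $\nu$ its hypotheses hold on all good parts, because $|I|\le\delta_\nu\to0$. The output $\widetilde F$ of the new branch satisfies
\[
|\widetilde F-\Phi_\nu|\le C|I|^{\beta_r-2D/\Lambda}\le|I|^{\beta_{r+1}}\le\delta_\nu^{s/2}\qquad\text{on }E'
\]
for large $\nu$.

The new branch is admissible. Indeed, if gate $i$ of index $k$ is frozen and $\gamma_k>\Gamma$, then $|I|>\gamma_k^{-\Lambda}$. The old branch has slack $(2r+1)\Delta\le\varrho_i$ on $I$, so $k$ is slow at gate $i$. The new branch also has fewer live gates, and it has slack $(2r+2)\Delta$ on all of $I$. Its $(2r+3)\Delta$-window therefore contains $I$, so the error bound holds for the new window too. The sets $E'$ have total measure at least $c/4$. This proves $(\mathrm H_{r+1})$.

\smallskip
Step 3 can occur at most $N$ times, so Step 2 applies at some stage.
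\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:target}]
Fix $x$ and a large $j$. For one of the orders $n\in\{3j+1,3j+2\}$, the $j$-th term of the series for $f_*^{(n)}(x)$ has modulus at least $b_j/2$. The later terms sum to at most $1$, and the earlier ones to at most $jb_j^{(3j+2)/j^2}=o(b_j)$. Thus $|f_*^{(n)}(x)|\ge b_j/4$, and the Taylor series of $f_*$ has radius of convergence zero at every point.

If $f_*$ agreed with an analytic function on a set of positive measure, the two would have the same Taylor series at an accumulation point of that set. This is impossible. By Theorem~\ref{thm:gap}(iii), no subsequence of $\Phi_\nu$ is bounded in any $W^{s,1}$ with $0<s<1$. The first assertion follows from the embeddings of Section~\ref{sec:prelim}.

Finally, suppose that networks in $\Net_\sigma(N_0,d)$ converge to $f_*(x_1)$ in $W^{1,1}$. By Fubini's theorem, a subsequence converges in $W^{1,1}(0,1)$ on almost every line parallel to the first axis. The restrictions belong to $\Net_\sigma(N_0,1)$, which contradicts the first assertion.
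\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}\label{sec:crit}

Clearly (a) implies (b) with $A=0$. Assume (b), and fix integers $r>mA$ and $j$ with $2^j\ge r+m$.

Say that a $C^m$ function on an open set has \emph{cost} at most $N'$ if it is a $C^m_{\rm loc}$-limit of networks with at most $N'$ neurons. \emph{Bounded cost} means a bound depending only on $N$, $A$ and $m$. Cost bounds pass to $C^m_{\rm loc}$-limits. They add under linear combinations and under compositions, since composition is continuous in $C^m_{\rm loc}$.

By (b), $\sigma$ is not affine. Second differences at a point where $\sigma''\ne0$ show that $t^2$ has bounded cost, and hence so does multiplication. First differences show that $g'$ has cost at most $2N$ for $g\in\Net_\sigma(N,1)$.

\begin{lemma}[Flat corrections]\label{lem:flat}
Let $U$ be an open interval, $c\in C^\infty(U;\R^2)$ and $f\in C^m(U)$. Let $G\in C^m(U\times\R^2)$ have cost at most $N'$. Suppose that all derivatives of order at most $m$ of
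\[
H(t,u):=G(t,c(t)+u)-f(t)
\]
are $O(|u|^r)$ as $u\to0$, locally uniformly in $t$. Then $f$ has cost at most $N'+2N$.
\end{lemma}

\begin{proof}
Fix a compact subinterval of $U$. Place rescaled copies of the two components of $c$ on disjoint subintervals of $[0,1]$, extend smoothly, and apply (b). This gives pairs of networks $c+u_\nu$ with $|u_\nu|=O(\varepsilon_\nu)$ and $\|u_\nu\|_{C^m}=O(\varepsilon_\nu^{-A})$.

Each derivative of order at most $m$ of $H(t,u_\nu(t))$ is a sum of terms of the following form: a derivative of $H$, multiplied by at most $m$ derivatives of $u_\nu$. It is therefore $O(\varepsilon_\nu^{r-mA})$, and $G(t,c+u_\nu)\to f$ in $C^m$.
\end{proof}

\step1{Reciprocals and truncated powers.}
For $t>0$, the polynomial map $u\mapsto u(3-tu^2)/2$ fixes $t^{-1/2}$ and has derivative zero there. Let $G(t,\cdot)$ be its $j$-th iterate. Then $G(t,t^{-1/2}+u)-t^{-1/2}$ is $u^{2^j}$ times a smooth function. By Lemma~\ref{lem:flat}, $t^{-1/2}$ has bounded cost on $(0,\infty)$, and so does $1/t$.

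The function $t^{2m+2}(t^2+\eta^2)^{-1/2}$ is positively homogeneous of degree $2m+1$ in $(t,\eta)$ and smooth away from the origin. Hence it is $C^{2m}$ on $\R^2$. Letting $\eta\to0$ shows that $|t|^{2m+1}$ has bounded cost on $\R$, and so does $t_+^{2m+1}$.

\step2{Many flat points with prescribed values.}
Let $\mathcal V\subset\R$ be finite with $0\in\mathcal V$, and let $\delta>0$. We construct $\psi\in C^m(\R)$ of bounded cost, and points $z(b)$ near which $\psi$ is smooth, such that
\begin{equation}\label{eq:psi}
\psi(z(b)+u)=\tilde b+O(|u|^{r+m}),\qquad|\tilde b-b|<\delta\qquad(b\in\mathcal V),
\end{equation}
where $\tilde b=0$ for $b=0$.

Approximate a rapidly oscillating function by (b), and subtract a small regular value. This gives $g\in\Net_\sigma(N,1)$ with distinct simple zeros $z(b)\in(0,1)$, $b\in\mathcal V$. For $0<\eta<\min_bg'(z(b))^2$, put
\[
\Theta:=\mathrm{id}-\frac{g\,g'}{(g')^2+\big(\eta-(g')^2\big)_+^{2m+1}} .
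\]
The denominator is positive, so $\Theta$ has bounded cost by Step 1. Near each $z(b)$ it is Newton's map for $g$. Its $j$-th iterate therefore satisfies $\Theta^j(z(b)+u)=z(b)+O(|u|^{2^j})$. Choose $h\in\Net_\sigma(N,1)$ with $|h(z(b))-b|<\delta/2$ for all $b\in\mathcal V$. Then $\psi:=h\circ\Theta^j-h(z(0))$ satisfies \eqref{eq:psi}.

\step3{Splines.}
Let $M\in C^{2m}(\R)$ be the cardinal B-spline of degree $2m+1$, supported on $[0,2m+2]$. It is a fixed linear combination of shifts of $t_+^{2m+1}$, so it has bounded cost. Finite sums $\sum_kb_kM(nx-k)$, $n\in\N$, are dense in $C^m$ on every compact interval. After rescaling and splitting $k$ into residue classes modulo $2m+8$, it suffices to bound the cost of finite sums
\[
f(t)=\sum_lb_lM(t-\tau_l),\qquad\tau_{l+1}-\tau_l=2m+8 .
\]

Apply Step 2 with $\delta<1/2$ to the set consisting of $0$, the $b_l$ and the $\tau_l$. Put $\tilde f(t):=\sum_l\tilde b_lM(t-\tilde\tau_l)$. The intervals $I_l:=[\tilde\tau_l,\tilde\tau_l+2m+2]$ are more than $5$ apart. So there are smooth functions $c_1,c_2$ on $\R$ with
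\begin{align*}
c_1&=z(b_l)\ \text{ within distance $1/2$ of $I_l$},\qquad c_1=z(0)\ \text{ at distance at least $1$ from }\textstyle\bigcup_lI_l,\\
c_2&=z(\tau_l)\ \text{ within distance $2$ of $I_l$}.
\end{align*}
The function $G(t,u):=\psi(u_1)M(t-\psi(u_2))$ has bounded cost. We check the hypothesis of Lemma~\ref{lem:flat} for $\tilde f$ on three open sets covering $\R$. They are defined by the distance $\rho$ from $t$ to $\bigcup_lI_l$.
\begin{itemize}
\item If $\rho<1/2$, both $c_1$ and $c_2$ are locally constant and equal to flat points of $\psi$. The hypothesis follows from \eqref{eq:psi}, because the derivatives of $M$ up to order $m$ are Lipschitz.
\item If $0<\rho<2$, then $\tilde f=0$, and the factor $M(t-\psi(c_2+u_2))$ vanishes for small $u_2$, locally uniformly in $t$.
\item If $\rho>1$, then $\tilde f=0$. The factor $\psi(c_1+u_1)$ and its derivatives up to order $m$ are $O(|u|^r)$, and the other factor is locally bounded in $C^m$.
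\end{itemize}
Thus $\tilde f$ has bounded cost. As $\delta\to0$ we have $\tilde f\to f$ in $C^m$. Consequently \emph{every} function in $C^m(\R)$ has cost at most some $N'=N'(N,A,m)$.

\step4{Higher dimensions.}
We use \cite[Corollary 2.3]{LYZ26}. It provides an activation $\mathtt{DUAF}_\infty\in C^\infty(\R)$ whose networks, of width and depth bounded in terms of $m$ and $d$, approximate every function in $W^{m+1,\infty}((0,1)^d)$ arbitrarily well in $W^{m,\infty}$. These networks are smooth, so they are dense in $C^m([0,1]^d)$. By Step 3, each of their neurons has cost at most $N'$. Hence $\sigma$-networks of one fixed size are dense in $C^m([0,1]^d)$, which proves (a).\qed

\section{Conclusion}\label{sec:concl}

For smooth activations and growing networks, approximation of values and approximation of derivatives are equivalent. We have shown that at fixed size they are different properties. The sigmoid $\RUAF$ is universal on an interval with two neurons in the uniform norm, and with no fixed number of neurons in any Sobolev norm of positive order. A uniform approximation theorem can nevertheless be upgraded to $C^m$ whenever the $C^m$-norms of its networks grow polynomially in the inverse error, and no superpolynomial bound suffices.

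Two questions remain open. The activation $\RUAF$ is smooth but not analytic, and we do not know whether an analytic activation can exhibit the same gap. Also, our separation is between order zero and all positive orders. We do not know whether a $C^\infty$ activation can be super-expressive in $C^m$ but not in $C^{m+1}$ for some $m\ge1$.

\end{document}
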